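# An asymptotic formula for the minimal total expected cost in denumerable Markov decision models with near-monotone costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $v_n$ be the minimal expected cost over $n$ epochs in a Markov decision model with denumerably many states and finite action sets, and let $g$ be the minimal average cost. The costs are assumed to be near-monotone. We also assume that some state can be reached from everywhere in finite expected time and cost, and that no optimal stationary policy avoids it. Let $g_k$ be the minimal average cost when each excursion from that state is cut off after $k$ epochs. We prove that $v_n=g_1+\dots+g_n+O(1+\sum_{k\le n}(g-g_k)^2)$, and that the order of this error is sharp. Under an aperiodicity condition, $v_n-ng$ has a finite limit if and only if $\sum(g-g_k)$ converges. When the series diverges, $ng-v_n$ is asymptotic to its partial sums. We evaluate the criterion and the growth for a class of single-hop switched queueing networks.

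## 1. INTRODUCTION

The subject of this paper is the difference $v_n(i)-ng$ between the minimal cost over $n$ epochs from state $i$ and $n$ times the minimal average cost. We ask when it has a finite limit, and how it behaves when it has none.

For denumerable models, Hordijk, Schweitzer and Tijms (1975) obtained a finite limit under recurrence and aperiodicity conditions, provided that $v_1$ lies within a bounded distance of a solution of the optimality equation. With unbounded costs and no salvage cost, this proviso usually fails. Other sufficient conditions for the convergence of value iteration were given by Sennott (1991), Aviv and Federgruen (1999), Chen and Meyn (1999) and Arapostathis and Borkar (2019). Anugu and Pang (2026) obtained a geometric rate for uniformly stable diffusions. Under a Lyapunov condition, Cavazos-Cadena and Fernández-Gaucherand (1996) characterized the convergence of the differences $v_n(i)-v_n(j)$ and $v_n(i)-v_{n-1}(i)$. These differences can converge while $v_n(i)-ng$ is unbounded.

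Our answer is a formula. Fix a state $z$. A controller with $k$ epochs to go pays only for the first $k$ epochs of an excursion from $z$. Let $g_k$ be the minimal average cost when all excursions are cut off in this way. For near-monotone costs, and under an accessibility and a unichain condition on $z$, we show that

$$v_n(i)=\sum_{k=1}^n g_k+O\Big(1+\sum_{k=1}^n(g-g_k)^2\Big).\tag{1}$$

Unstable policies are allowed, and no growth condition is placed on the relative values. In the aperiodic case the remainder converges whenever $\sum(g-g_k)^2<\infty$. This gives an exact criterion for a finite limit, and the exact growth when the criterion fails.

For a renewal process without control, results of this kind are due to Rogozin (1977) and Sgibnev (1981); see also Doney (2020). They rest on a convolution equation. That equation is lost here, because the law of an excursion is chosen anew for every remaining horizon. We use a comparison argument and Hardy's inequality instead, together with one step from the proof of the renewal theorem by Erdős, Feller and Pollard (1949).

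Section 2 contains the model and the assumptions. Section 3 proves a general form of (1), which also covers models with uniformly integrable return times. Section 4 gives the main theorem for near-monotone costs, and section 5 applies it to switched networks.

## 2. MODEL

At epochs $t=0,1,\dots$ a system occupies a state $X_t$ of a denumerable set $I$. In state $i$ an action $a$ is chosen from a finite set $A(i)$. A finite cost $c(i,a)$ is paid, and the next state is $j$ with probability $p_{ij}(a)$. The costs are bounded below, and after adding a constant we take $c\ge0$. Policies may randomize and use the whole history. We write $c_t$ for the cost at epoch $t$. The minimal total expected costs are given by $v_0=0$ and

$$v_n(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_j p_{ij}(a)v_{n-1}(j)\Big\}.\tag{2}$$

Fix a state $z$ and let $\tau=\min\{t\ge1:X_t=z\}$. For an initial state $i$, a policy $R$ and $0\le n\le\infty$, put

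$$q_t=P(\tau>t),\qquad \mu_n=E(\tau\wedge n)=\sum_{t<n}q_t,\qquad C_n=E\sum_{t<\tau\wedge n}c_t .$$

The arguments $(i,R)$ are shown only when needed. Call $R$ *proper* for $i$ if $\mu_\infty$ and $C_\infty$ are finite.

**Assumption 1.** Every state has a proper policy.

Define

$$g=\inf_{R\text{ proper for }z}\frac{C_\infty(z,R)}{\mu_\infty(z,R)},\qquad g_n=\inf_R\frac{C_n(z,R)}{\mu_n(z,R)},\qquad \delta_n=g-g_n .\tag{3}$$

By assumption 1, the $g_n$ are bounded and every $v_n(i)$ is finite. The number $g_n$ is the root $\gamma$ of $\min_R(C_n-\gamma\mu_n)=0$. Backward induction for this $n$-stage problem gives a policy $R_n$ that attains $g_n$.

Let $v(i)$ be the infimum of $C_\infty-g\mu_\infty$ over the policies proper for $i$. Clearly $v(z)\ge 0$. When $v(i)$ is finite and $\kappa>0$, put

$$S_n=v(i)-(C_n-g\mu_n),\qquad \eta_m(i)=\sup_R\ \sup_{m\le n<\infty}\{S_n+\kappa(\mu_n-\mu_m)\}.\tag{4}$$

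Thus $S_n$ is the saving made by not paying beyond epoch $n$. The supremum of $S_\infty$ over proper policies is zero, so $\eta_m(i)\ge0$. Also $\eta_m(i)$ is nonincreasing in $m$.

**Assumption 2.** The function $v$ is finite, and there is a $\kappa>0$ such that $\eta_m(i)\to0$ as $m\to\infty$ for every $i$.

In words, a small subsidy and the right to stop are worth little if they are offered only late in an excursion. Lemma 4 will show that, given assumption 1, this follows from the next assumption.

**Assumption 3.** (i) For some $\kappa_0>0$, only finitely many states have $\min_a c(i,a)<g+\kappa_0$.

(ii) No stationary policy, started in a state $i\ne z$, both avoids $z$ with probability one and has upper average expected cost at most $g$.

Part (i) is the near-monotonicity condition of Borkar (1984). It holds whenever the costs tend to infinity with the state. Part (ii) is a unichain condition, and it concerns only optimal policies.

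**Assumption 4.** Some policy $R^*$ attains $g$ in (3), and the possible values of $\tau$ under $R^*$, starting from $z$, have greatest common divisor one.

Under assumptions 1 and 2, theorem 1 gives $v_n(i)/n\to g$. Hence $g$ is indeed the minimal average cost.

## 3. THE ASYMPTOTIC FORMULA FOR THE MINIMAL TOTAL COST

Assumptions 1 and 2 hold throughout this section. The letter $K$ denotes finite constants that do not depend on the policy or on any time index. Each $\eta_m(i)$ is finite, because $\eta_m(i)\le\max\{\eta_{m+1}(i)+\kappa,\ v(i)+gm\}$. By (4),

$$\kappa(\mu_n-\mu_m)\le\eta_m(i)-S_n\qquad(0\le m\le n),\tag{5}$$

where $n=\infty$ is allowed for proper policies. Write

$$\eta_n=\eta_n(z),\qquad h_n=\frac{\eta_1+\dots+\eta_n}{n},\qquad Q_n=1+\sum_{k=1}^n\eta_k^2 .$$

Then $\eta_n\le h_n\to0$. Hardy's inequality states that $\sum_{k=1}^n h_k^2\le4\sum_{k=1}^n\eta_k^2$.

**Lemma 1.** *We have $v(z)=0$ and $|\delta_n|\le K\eta_n$. Further, let $n$ be sufficiently large, let $R$ be any policy started in $z$, and put $D=C_n-g_n\mu_n\ge0$. Then*

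$$\mu_n-\mu_m\le K(\eta_m+D)\qquad(0\le m\le n),\tag{6}$$

$$q_t\le K(h_t+D)/t\qquad(1\le t<n),\tag{7}$$

$$\sum_{t<n}tq_t\le Kn(h_n+D),\qquad \max_{n/2\le t<n}q_t\le K(h_n+D)/n.\tag{8}$$

*Proof.* Take proper policies with $C_\infty/\mu_\infty=g+\varepsilon$ and $\varepsilon\to0$. By (5), $\kappa\mu_\infty\le\eta_0+\varepsilon\mu_\infty$, so $\mu_\infty$ stays bounded. Hence $v(z)=0$ and $S_\infty\to0$. For these policies,

$$S_n\ge S_\infty-g(\mu_\infty-\mu_n)\ge S_\infty-(g/\kappa)(\eta_n-S_\infty).$$

Since $\delta_n=\max_R S_n/\mu_n$ and $\mu_n\ge1$, we get $-(g/\kappa)\eta_n\le\delta_n\le\eta_n$.

For any $R$ we have $S_n=\delta_n\mu_n-D$. So (5) gives

$$\kappa(\mu_n-\mu_m)\le\eta_m+D+|\delta_n|\mu_n .$$

Let $n$ be so large that $|\delta_n|\le\kappa/2$. The case $m=0$ yields $\mu_n\le2(\eta_0+D)/\kappa$. Therefore $|\delta_n|\mu_n\le K\eta_n+D$, and (6) follows. For $t<n$,

$$\tfrac12t^2q_t\le\sum_{u\le t}uq_u\le\sum_{m=1}^t(\mu_n-\mu_m)\le Kt(h_t+D).$$

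This gives (7). It also gives (8), since $th_t$ is nondecreasing. ∎

For any initial state and policy, define

$$b_n(i,R)=C_n-\sum_{t<n}q_t\,g_{n-t}.$$

This measures how far the sums $g_1+\dots+g_n$ are from satisfying the dynamic programming equation over one excursion. The next lemma shows that the defect is of second order.

**Lemma 2.** *(a) For all sufficiently large $n$ and all $R$, we have $b_n(z,R)\ge D/2-Kh_n^2$.*

*(b) For all $N$, we have $\sum_{n\le N}b_n(z,R_n)^+\le KQ_N$.*

*Proof.* Let primes refer to the policy $R_n$, for which $D=0$. Since costs are nonnegative, $g_k\le C'_k/\mu'_k\le g_n\mu'_n/\mu'_k$ for $1\le k\le n$. Hence

$$g_k-g_n\le K\sum_{u=k}^{n-1}q'_u.\tag{9}$$

(a) By (9),

$$b_n(z,R)=D+\sum_{t<n}q_t(g_n-g_{n-t})\ge D-K\sum_{t,u<n,\ t+u\ge n}q_tq'_u .$$

In the double sum, $u\ge n/2$ or $t\ge n/2$. Each $t$ occurs with $t$ values of $u$, and each $u$ with $u$ values of $t$. So the sum is at most

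$$\max_{n/2\le u<n}q'_u\sum_{t<n}tq_t+\max_{n/2\le t<n}q_t\sum_{u<n}uq'_u .$$

By (8) this is at most $Kh_n(h_n+D)$. Part (a) follows because $h_n\to0$.

(b) We may disregard finitely many $n$. We have $b_n(z,R_n)=\sum_{t<n}q'_t(g_n-g_{n-t})$. By (8), the terms with $t\ge n/2$ contribute at most

$$K\frac{h_n}{n}\sum_{k\le n}(|\delta_k|+|\delta_n|)\le Kh_n^2 .$$

Put $d_k=(g_{k+1}-g_k)^+$. By (6), the terms with $t<n/2$ contribute at most

$$\sum_{n/2<k<n}d_k(\mu'_n-\mu'_{n-k})\le K\sum_{n/2<k<n}d_k\,\eta_{n-k}.$$

The sum of this last bound over $n\le N$ is at most $K\sum_{k<N}d_k\,kh_k$.

By (9) and (7), applied to $R_{k+1}$, we have $(g_k-g_{k+1})^+\le Kh_k/k$ for large $k$. Thus $d_k\le\delta_k-\delta_{k+1}+Kh_k/k$. Summation by parts gives

$$\sum_{k<N}(\delta_k-\delta_{k+1})\,kh_k=\sum_{m=1}^{N-1}\eta_m(\delta_m-\delta_N)\le KQ_N .$$

The remaining terms total at most $K(1+\sum_{k\le N}h_k^2)$, and Hardy's inequality completes the proof. ∎

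**Theorem 1.** *Let assumptions 1 and 2 hold. Then, for every $i$,*

$$v_n(i)=\sum_{k=1}^n g_k+O\Big(1+\sum_{k=1}^n\eta_k^2\Big).$$

*If also $\sum\eta_k^2<\infty$ and assumption 4 holds, then $v_n(i)-\sum_{k\le n}g_k-v(i)$ converges to a finite limit that does not depend on $i$.*

*Proof.* Put $e_n(i)=v_n(i)-\sum_{k\le n}g_k$ and $e_n=e_n(z)$. Backward induction up to the first visit to $z$ gives $v_n(i)=\min_R\{C_n+Ev_{n-\tau\wedge n}(z)\}$. Equivalently,

$$e_n(i)=\min_R\{b_n(i,R)+Ee_{n-\tau\wedge n}\}.\tag{10}$$

For $i=z$ and large $n$, lemma 2(a) therefore gives

$$\min_{k<n}e_k-Kh_n^2\le e_n\le\max_{k<n}e_k+b_n(z,R_n)^+ .$$

By lemma 2(b) and Hardy's inequality, $|e_n|\le KQ_n$.

For general $i$ we have $b_n(i,R)=v(i)-S_n+\sum_{t<n}q_t\delta_{n-t}$. As $t$ grows, $q_t$ does not increase and $\eta_{n-t}$ does not decrease. So the last sum is at most $Kh_n\mu_n$ in absolute value, and

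$$e_n(i)-v(i)=\min_R\{-S_n+O(h_n)\mu_n+Ee_{n-\tau\wedge n}\},\tag{11}$$

where the $O$ is uniform in $R$. For large $n$, the sum of the first two terms is at least $-\eta_0(i)$, by (5). For a fixed proper policy it is bounded above. This proves the first assertion.

Now assume the additional hypotheses. Then $|e_n|\le B$ for some $B$. Let $L=\limsup e_n$. Since $S_n(z,R^*)\to0$, relation (11) gives

$$e_n\le E_{R^*}e_{n-\tau\wedge n}+o(1).$$

Suppose that $e_{n_j}\to L$. By Fatou's lemma, $e_{n_j-t}\to L$ for every possible value $t$ of $\tau$ under $R^*$. By repetition the same holds for every sum of such values, and hence for all large $t$. So, given $\varepsilon>0$ and $l$, there are arbitrarily large $N$ with

$$e_k\ge L-\varepsilon\qquad\text{for }N-l\le k\le N .$$

Take such an $N>l$, and put $a_n=\min_{N-l\le k\le n}e_k$. For $n>N$, let $t=n-N+l$ and let $R$ attain the minimum in (10) for $i=z$. Lemma 2(a) gives

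$$e_n\ge D/2-Kh_n^2+a_{n-1}-2Bq_t .$$

By (7), $q_t\le K(h_t+D)/t$. If $l$ is large, the term $D/2$ absorbs the resulting multiple of $D/t$. Hence $a_n\ge a_{n-1}-Kh_n^2-Kh_t/t$, and so

$$\liminf e_n\ge L-\varepsilon-K\sum_{n>N}h_n^2-K\sum_{t>l}h_t/t .$$

Both series converge, by the inequalities of Hardy and Cauchy–Schwarz. Therefore $e_n\to L$.

Finally, for any $i$ and $R$,

$$|Ee_{n-\tau\wedge n}-L|\le\sup_{k\ge n/2}|e_k-L|+4B\mu_n/n .$$

So (11) becomes $e_n(i)-v(i)-L=\min_R\{-S_n+o(1)\mu_n\}$. By (5), the lower limit of the right side is at least $-\eta_m(i)$ for every $m$. Its upper limit is at most $-S_\infty(i,R)$ for every proper $R$. Hence it tends to zero. ∎

## 4. THE CRITERION FOR A FINITE LIMIT

We first verify assumption 2.

**Lemma 3.** *Let assumptions 1 and 3 hold. Then there are $\kappa>0$ and $M<\infty$ such that*

$$C_n(i,R)\ge(g+\kappa)\mu_n(i,R)-M\qquad\text{for all }i,\ R\text{ and finite }n.\tag{12}$$

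*Proof.* Let $0<\kappa<\kappa_0$ and $0<\alpha<1$. Consider the $\alpha$-discounted problem with costs $c-g-\kappa$ that ends on reaching $z$ and may be stopped at any time without charge. Its value $U$ on $I\setminus\{z\}$ is bounded and satisfies

$$U(i)=\min\Big\{0,\ \min_a\Big[c(i,a)-g-\kappa+\alpha\sum_{j\ne z}p_{ij}(a)U(j)\Big]\Big\}.$$

Put $u=-\inf U$. Suppose that, for some $\kappa$, the number $u$ stays bounded as $\alpha\to1$. Then (12) follows for $i\neq z$, and for $i=z$ by conditioning on the first step.

Otherwise there is a sequence along which $\kappa\to0$, $\alpha\to1$ and $u\to\infty$. Outside the finite set of assumption 3(i) we have $U\ge\min\{0,\kappa_0-\kappa-u\}$. So the infimum of $U$ is attained in that set. Pass to a subsequence along which it is attained at a fixed state $i_0$, and $W=U+u$ converges pointwise to a function $W_\infty$ with values in $[0,\infty]$. Then $W_\infty(i_0)=0$.

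If $W_\infty(i)<\infty$, then eventually $U(i)<0$. So some action $a$ satisfies, infinitely often,

$$W(i)=c(i,a)-g-\kappa+\alpha\sum_{j\ne z}p_{ij}(a)W(j)+u\,(1-\alpha+\alpha p_{iz}(a)).$$

It follows that $p_{iz}(a)=0$. By Fatou's lemma, $W_\infty(i)\ge c(i,a)-g+\sum_{j\neq z}p_{ij}(a)W_\infty(j)$. These actions define a stationary policy which, started in $i_0$, never reaches $z$ and costs at most $ng$ over $n$ epochs. This contradicts assumption 3(ii). ∎

By (12), $v\ge-M$. Applying (12) from epoch $m$ onwards, on the event $\tau>m$, we obtain

$$S_n+\kappa(\mu_n-\mu_m)\le S_m+Mq_m\qquad(0\le m\le n).\tag{13}$$

From now on we write $y_m(i)=\max_R S_m(i,R)$.

**Lemma 4.** *Let assumption 1 hold. Suppose that either assumption 3 holds, or $\sup_R E_{i,R}(\tau-m)^+\to0$ as $m\to\infty$ for every $i$. Then assumption 2 holds, and the infimum defining $v(i)$ is attained for every $i$.*

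*Proof.* Fix $i$. We claim that $v(i)$ is finite, and that there are numbers $\varepsilon_m\to0$ such that

$$S_n+\kappa(\mu_n-\mu_m)\le S_m+\varepsilon_m\quad\text{and}\quad\mu_m\le K\tag{14}$$

whenever $n\ge m\ge1$ and the left side of the first inequality is at least $-1$.

In the first case, (13) gives $S_m\ge-1-M$. Then (12) gives $\mu_m\le K$, so $q_m\le K/m$, and (14) follows from (13). In the second case $\mu_\infty$ is bounded over all policies. We may then take any $\kappa>0$ and $\varepsilon_m=(g+\kappa)\sup_RE(\tau-m)^+$.

Thus $0\le\eta_m(i)\le y_m(i)+\varepsilon_m$. Let $y=\limsup y_m(i)\ge0$. Each $y_m(i)$ is attained by a deterministic Markov policy. By diagonalization, choose a subsequence along which $y_m(i)\to y$ and these policies converge pointwise to a policy $R$.

For fixed $k$, the law of the first $k$ transitions converges in total variation. So $\mu_k$ converges, and Fatou's lemma applies to $C_k$. By (14), applied to the pair $k\le m$, we get

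$$S_k(i,R)\ge y-\varepsilon_k,\qquad\mu_k(i,R)\le K\qquad\text{for all }k.$$

Hence $R$ is proper and $0\ge S_\infty(i,R)\ge y\ge0$. Both assertions follow. ∎

In particular, some policy attains $g$ in either case. Assumption 4 then holds if, for example, $p_{zz}(a)>0$ for all $a\in A(z)$. We come to the main result.

**Theorem 2.** *Let assumptions 1 and 3 hold. Then formula (1) holds for every $i$. Moreover $g_k\to g$, and the negative terms of $\sum(g-g_k)$ have a finite sum.*

*(a) If $\sum(g-g_k)=\infty$, then for every $i$,*

$$\frac{ng-v_n(i)}{\sum_{k\le n}(g-g_k)}\longrightarrow1 .$$

*(b) If $\sum(g-g_k)<\infty$, then $v_n(i)-ng$ is bounded in $n$ for every $i$.*

*(c) Let assumption 4 hold as well. If $\sum(g-g_k)^2<\infty$, then $v_n(i)-\sum_{k\le n}g_k-v(i)$ has a finite limit that does not depend on $i$. For each $i$, the sequence $v_n(i)-ng$ has a finite limit if and only if $\sum(g-g_k)$ converges.*

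*Proof.* By lemma 4, the results of section 3 apply. We show that

$$\eta_n\le K(\delta_n^++\eta_{n-l}/l)\qquad(1\le l\le n).\tag{15}$$

Take a policy from $z$ and an $n'\ge n$ such that $s=S_{n'}+\kappa(\mu_{n'}-\mu_n)$ is positive. By (4),

$$\kappa\mu_n\le\eta_0,\qquad \kappa lq_n\le\kappa(\mu_n-\mu_{n-l})\le\eta_{n-l}.$$

By (13), $s\le S_n+Mq_n\le\delta_n\mu_n+Mq_n$. This proves (15).

The choice $l=n$ gives $\eta_n\le K(\delta_n^++1/n)$. Hence $Q_n\le K(1+\sum_{k\le n}\delta_k^2)$. Theorem 1 now yields (1) and the first statement of (c).

Let $R^*$ attain $g$. Letting $n\to\infty$ in (13) gives $S_m(z,R^*)\ge-Mq_m(z,R^*)$. So $\delta_m\ge-Mq_m(z,R^*)$, and the negative parts of the $\delta_m$ are summable.

By lemma 1, $\delta_k\to0$. If $\sum\delta_k=\infty$, then $\sum_{k\le n}\delta_k^2=o(\sum_{k\le n}\delta_k)$, which gives (a). Otherwise $\sum|\delta_k|$ and $\sum\delta_k^2$ are finite. This gives (b) and the rest of (c). ∎

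The first example shows that the criterion cannot be read from the ergodic behaviour of the optimal policy.

**Example 1.** A working machine (state $z$) costs nothing and fails with probability $1/2$ per epoch. The damage $Y$ is a positive integer with finite mean, and is the next state. In state $k$ one may repair at cost $k$ and return to $z$. Alternatively one may wait in $k$, at a cost $w>EY/3$ per epoch.

Here $g=EY/3$, and assumptions 1, 3 and 4 hold. The average optimal policy repairs at once, so it has $\tau\le2$. For $n\ge2$, the number $g_n$ solves $2\gamma=E\min\{Y-\gamma,(n-1)(w-\gamma)\}$. Hence

$$3\delta_n=E\big(Y-g_n-(n-1)(w-g_n)\big)^+ .$$

So $v_n(i)-ng$ has a finite limit if and only if $EY^2<\infty$. If $P(Y>x)\sim x^{-2}$, then $ng-v_n(i)\sim(\log n)/(3(w-g))$.

The second example shows that the error term in (1) has the right order.

**Example 2.** Take an uncontrolled chain with cost $0$ in $z$ and cost $1$ elsewhere, whose state is the time since the last visit to $z$. Let $q_t\sim t^{-1-\beta}$ with $0<\beta\le1/2$. Then $g_k=1-1/\mu_k$, and $\delta_k$ has order $k^{-\beta}$.

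Let $N$ be a random integer with $P(N>t)=x^t$. The renewal equation gives $(1-x)\sum_tx^tP(X_t=z)=1/E\mu_N$. Therefore

$$(1-x)Ee_N=E(1/\mu_N)-1/E\mu_N\ge\mu_\infty^{-3}\operatorname{Var}\mu_N .$$

As $x\uparrow1$, the variance has order $(1-x)^{2\beta}$, with an extra factor $\log(1/(1-x))$ when $\beta=1/2$. So $e_n$ is not $o(n^{1-2\beta})$ for $\beta<1/2$, and not $o(\log n)$ for $\beta=1/2$. These are the orders of $\sum_{k\le n}\delta_k^2$.

## 5. AN APPLICATION TO SWITCHED NETWORKS

Consider $d$ queues with state space $\mathbb Z_+^d$ and dynamics

$$X_{t+1}=(X_t-a_t)^++Y_{t+1}.$$

The schedule $a_t$ is chosen from a finite set $\mathcal A\subset\mathbb Z_+^d$. Input-queued switches and single-hop wireless networks have this form. The cost is $w\cdot X_t$, where all $w_j>0$. In a nonempty state we admit only schedules that serve at least one job. This does not affect $v_n$, which is nondecreasing in the state. We take $z=0$ and write $|x|=\sum|x_j|$.

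**Assumption 5.** The batches $Y_t$ are independent copies of a vector $Y\in\mathbb Z_+^d$ with $P(Y=0)>0$ and $E|Y|^2<\infty$. Some convex combination of schedules strictly exceeds $\lambda=EY$ in every coordinate.

Let $\mathcal C$ be the set of nonnegative vectors dominated by a convex combination of schedules. A *fluid path* is a Lipschitz function $x(t)\ge0$ with $\lambda-\dot x(t)\in\mathcal C$ almost everywhere. For $0\le T\le\infty$, let $J_T(x)$ be the infimum of $\int_0^Tw\cdot x(t)\,dt$ over fluid paths from $x$. Put

$$\Gamma_T=J_\infty-J_T,\qquad H_n=\int_0^nE\,\Gamma_T(Y)\,dT .$$

The function $\Gamma_T$ is nonnegative and nonincreasing in $T$. Approximation of relative values by fluid costs is a familiar idea; see Meyn (1997). We prove the version we need. In this section, constants $K$ do not depend on the state.

**Lemma 5.** *Under assumption 5, assumptions 1, 3 and 4 hold. There is an $\varepsilon>0$ such that $\Gamma_T(x)=0$ for $|x|\le\varepsilon T$. Further,*

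$$K^{-1}|x|^2-KT|x|\le\Gamma_T(x)\le K|x|^2,\qquad|\Gamma_T(x)-\Gamma_T(x')|\le K|x-x'|(|x|+|x'|).\tag{16}$$

*For states $x\ne0$ and $m\ge1$,*

$$\Gamma_m(x)-K(|x|+m^{3/2})\le y_m(x)\le\Gamma_{m-1}(x)+K|x|\big(\sqrt{|x|}+\sqrt m\big).\tag{17}$$

*Proof.* Fluid paths have bounded speed and can be held constant. Any part $\xi\le x$ can be drained in time $K|\xi|$ while the rest is held constant. Also $J_T$ is nondecreasing in $x$, since service can be reduced at an empty queue. These facts give (16).

For finite $T$ an optimal path exists, by the Arzelà–Ascoli theorem. Its remaining cost $\varphi(t)$ is at most $K|x(t)|^2$, so $\dot\varphi\le-K^{-1}\sqrt\varphi$. Hence $\varphi$ vanishes by time $K|x|$. If $T$ exceeds that time, the path has emptied and is optimal for $J_\infty$ too. This gives $\varepsilon$.

Under any policy, the linear interpolation of $E[X_t;\tau>t]$ is a fluid path. Indeed its service rate is $E[X_t\wedge a_t;\tau>t]+(1-q_t)\lambda$, which lies in $\mathcal C$. Therefore

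$$C_m(x,R)\ge J_{m-1}(x).\tag{18}$$

Conversely, a fluid path can be tracked. Draw independent schedules with $Ea_t\ge\lambda-x(t+1)+x(t)$. An inadmissible draw is replaced by an admissible schedule, which only lowers the queues. Let $\xi_k$ be the centred partial sums of the batches minus the drawn schedules. Unrolling the recursion gives, in each coordinate,

$$X_t\le x(t)+K+2\max_{k\le t}|\xi_k| .$$

By Doob's inequality, $E|(X_t-x(t))^+|^2\le K(1+t)$. Hence

$$\min_RC_m(x,R)\le J_m(x)+Km^{3/2}.\tag{19}$$

Now fix a large integer $r$ and control in stages.

- From $|x|>r$, track the optimal path for $J_\infty(x)$ during $\lceil|x|/\varepsilon\rceil$ epochs. The final state $X'$ has $E|X'|^2\le K|x|\le|x|^2/2$.
- From $|x|\le r$, use admissible schedules for $r$ epochs. The system empties with probability at least $P(Y=0)^r$.

For large $B$, the function $B+|x|^2$, set to zero from time $\tau$ on, falls in expectation by at least $(1+|x|^2)/4$ per stage. The expected length and cost of a stage are at most $K(1+|x|^2)$. So this policy is proper, with $C_\infty\le K(1+|x|^2)$, and assumption 1 holds. Applying this bound after the first stage gives

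$$v(x)\le J_\infty(x)+K|x|^{3/2}\qquad(x\ne0).\tag{20}$$

Assumption 3 holds because the cost tends to infinity and $0$ is reachable under every policy. Assumption 4 follows from lemma 4 and $P(Y=0)>0$.

Apply (13) to a policy attaining $v(x)$, with $n\to\infty$ and $m=\lceil|x|/\varepsilon\rceil+1$. Together with (18), this gives $v(x)\ge J_\infty(x)-K|x|$. With (19), the first inequality of (17) follows.

For the second inequality we may suppose that $y_m(x)\ge0$. By (12) and (20), the maximizing policy then has $\mu_m\le\min\{m,K|x|^2\}\le K|x|\sqrt m$. Now use (18) and (20). ∎

**Theorem 3.** *Let assumption 5 hold. If $E|Y|^3<\infty$, then $v_n(x)-ng$ has a finite limit for every $x$. If $E|Y|^3=\infty$, then for every $x$,*

$$ng-v_n(x)\sim\int_0^nE\,[J_\infty(Y)-J_T(Y)]\,dT\longrightarrow\infty .$$

*The integral lies between two positive multiples of $E[\,|Y|^2\min(|Y|,n)\,]$.*

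*Proof.* The last statement follows from (16) and the vanishing of $\Gamma_T(x)$ for $|x|\le\varepsilon T$. Put $\beta_n=E[|Y|^2;|Y|>\varepsilon n/4]$, so that $\sum_{n\le N}\beta_n\le KH_N$. We show that, for each sufficiently small $\gamma>0$ and all large $n$,

$$\delta_n\ge(1-\gamma)E\Gamma_n(Y)-\gamma\beta_n-\rho_n,\tag{21}$$

$$\delta_n^+\le E\Gamma_{(1-2\gamma)n}(Y)+K\gamma\beta_n+o(1)\,\eta_{\lfloor\gamma n\rfloor}+\rho_n.\tag{22}$$

Here $K$ does not depend on $\gamma$. The sequence $\rho_n\ge0$ is summable and may depend on $\gamma$.

*Proof of (21).* Let $R^*$ attain $g$, and let $\mu^*$ be its mean return time. Fix an integer $T$. Follow $R^*$ unless there is an epoch $1\le t\le T\wedge\tau$ with $|X_{t-1}|\le T$ and $|Y_t|>\varepsilon n$. For large $n$ there is at most one such epoch. At that epoch, switch to a policy attaining $y_{n-t}(X_t)$. Call the resulting policy $R$.

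We compare $S_n(0,R)$ with $S_\infty(0,R^*)=0$. At any epoch $k<\tau$, the conditional expectation of the remaining sum of $c-g$ under $R^*$ is at least $v(X_k)\ge-M$. Therefore

$$S_n(0,R)\ge E[y_{n-t}(X_t);\ \text{a switch occurs}]-Mq_n(0,R^*).$$

At a switch, $|X_t-Y_t|\le T$. So (16) and (17) give $y_{n-t}(X_t)\ge\Gamma_n(Y_t)-K_T|Y_t|^{3/2}$, where $K_T$ depends on $T$. The batch $Y_t$ is independent of the past, and $\Gamma_n(Y)=0$ for $|Y|\le\varepsilon n$. Hence

$$S_n(0,R)\ge\pi_T\,E\Gamma_n(Y)-o(1)\beta_n-Mq_n(0,R^*),$$

where $\pi_T=\sum_{t=1}^TP_{R^*}(\tau\ge t,\ |X_{t-1}|\le T)$. Also

$$1\le\mu_n(0,R)\le\mu^*+nT\,P(|Y|>\varepsilon n)=\mu^*+o(1).$$

Since $\pi_T\to\mu^*$ as $T\to\infty$, inequality (21) follows.

*Proof of (22).* Suppose that $\delta_n>0$, and use the policy $R_n$. Let $\gamma\le1/4$ and $l=\lfloor\gamma n\rfloor$. Since $S_n\ge0$, relation (5) gives

$$C_n-C_l=S_l-S_n+g(\mu_n-\mu_l)\le K\eta_l .$$

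So there is a $t\in[l,2l)$ with $E[|X_t|;\tau>t]\le K\eta_l/l$.

Follow $R_n$ until $t$, and then a policy attaining $v(X_t)$. This policy is proper, by (12), (20) and $E|X_t|^2<\infty$. Since $v(0)=0$, it follows that $S_t\le E[v(X_t);\tau>t]$. Consequently,

$$\delta_n\mu_n=S_n\le E[y_{n-t}(X_t);\tau>t].\tag{23}$$

Write $\Gamma=\Gamma_{(1-2\gamma)n}$. By (17), the event $|X_t|\le\varepsilon n/2$ contributes at most $K\sqrt n\,\eta_l/l=o(1)\eta_l$ to (23). On the remaining event $G=\{\tau>t,\ |X_t|>\varepsilon n/2\}$,

$$y_{n-t}(X_t)\le\Gamma(X_t)+Kn^{-1/2}|X_t|^2\le K|X_t|^2.\tag{24}$$

Call a batch *large* if its size exceeds $\gamma n/6$. Let $Z$ be the total size of the other batches up to epoch $t$, and let $G'=\{Z>tE|Y|+\gamma n\}$. We use Bennett's (1962) inequality: a sum of independent variables in $[0,b]$, with variance at most $s$, exceeds its mean by $x$ with probability at most $(es/(xb))^{x/b}$. It gives $P(G')=O(n^{-6})$.

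A large batch does not contribute to $Z$, so $E[|Y_k|^2;G']\le(n^2+E|Y|^2)P(G')$. Since $|X_t|^2\le t\sum_{k\le t}|Y_k|^2$, the event $G\cap G'$ contributes $O(n^{-2})$ to (23).

If $\gamma$ is small, then on $G\setminus G'$ there is a first large batch $Y_k$, with $k\le t$. It satisfies

$$|X_t-Y_k|\le K\gamma n+V_k,\qquad\text{where }V_k=\sum_{k<j\le t}|Y_j| .$$

For fixed $k$, the event $\{\tau\ge k\}$ and the variables $Y_k$ and $V_k$ are independent. Moreover $EV_k\le K\gamma n$, $\operatorname{Var}V_k\le K\gamma n$, and $\sum_{k=1}^tP(\tau\ge k)\le\mu_n$. We bound (24) by a nonnegative function of $(Y_k,V_k)$ and sum over $k$. There are two cases.

- Suppose that $|Y_k|\le\varepsilon n/4$. For small $\gamma$ we then have $V_k-EV_k>\varepsilon n/8$, and so $|X_t|\le K(V_k-EV_k)$. This case contributes at most $\mu_n\,Kn\,P(|Y|>\gamma n/6)$. The coefficient of $\mu_n$ is summable, because $E|Y|^2<\infty$.
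- Suppose that $|Y_k|>\varepsilon n/4$. Put $\zeta=K\gamma n+V_k$. By (16), the middle member of (24) is at most
$$\Gamma(Y_k)+K\zeta(|Y_k|+\zeta)+Kn^{-1/2}(|Y_k|+\zeta)^2 .$$
For large $n$, its expectation given $Y_k$ is at most $\Gamma(Y_k)+K\gamma|Y_k|^2$. This case contributes at most $\mu_n(E\Gamma(Y)+K\gamma\beta_n)$.

Dividing (23) by $\mu_n\ge1$ gives (22).

*Summation.* Relation (15), with a fixed large $l$, gives $\sum_{n\le N}\eta_n\le K(1+\sum_{n\le N}\delta_n^+)$. So the terms $o(1)\eta_{\lfloor\gamma n\rfloor}$ in (22) sum to at most $\gamma\sum_{n\le N}\delta_n^++O(1)$. Since $\Gamma_T$ is monotone in $T$, summing (21) and (22) yields

$$(1-K\gamma)H_N-O(1)\le\sum_{n\le N}\delta_n\le(1+K\gamma)H_N+O(1).$$

The sequence $H_N$ is bounded exactly when $E|Y|^3<\infty$. In that case $\sum\delta_n$ converges. Otherwise $\sum_{n\le N}\delta_n\sim H_N$, because $\gamma$ is arbitrarily small. Theorem 2 completes the proof. ∎

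For a single queue with $w=1$ and spare capacity $\Delta$, the integral in theorem 3 equals $E[Y^3-((Y-\Delta n)^+)^3]/(6\Delta^2)$. For a general network it is found from a deterministic linear control problem, without knowing the optimal policy.

**Remark.** The proof of theorem 1 also supplies a policy. At each visit to $z$ with $k$ epochs to go, use $R_k$ until the next return. By lemma 2(b) and theorem 1, its cost from $z$ exceeds $v_n(z)$ by $O(Q_n)$. Our results rely on the single state $z$. They do not cover the case of several optimal recurrent classes, which Hordijk, Schweitzer and Tijms (1975) treat under their boundedness condition.
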